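\documentclass[a4paper, 11pt]{article}

\usepackage{fullpage}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{bm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Mr}{\mathcal{M}_{\bm{r}}}
\newcommand{\RO}{\mathcal{R}_{\Omega}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ttsvd}{\text{TT-SVD}_{\bm{r}}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\title{Tensor train completion: the optimal sample complexity\\ of local Riemannian recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

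\begin{abstract}
We determine, up to an absolute constant, the worst-case number of random entries needed for Riemannian gradient descent to converge locally to an incoherent tensor train. For order $d$, mode size $n$, rank $r$, interface coherence $\mu_0$ and failure probability $\delta$, this number is $\mu_0^2 r^2 n\,(d + \log(rn/\delta))$. In particular, a constant multiple of the number of parameters suffices when the coherence is bounded and $d \geq \log(rn/\delta)$. For core coherence $\mu_1$, the factor $\mu_0^2$ is replaced by $\mu_1^{d-1}$, which is also sharp. The proof rests on a subgaussian tail bound for the entries of tangent vectors whose constants do not depend on the order. We also obtain a radius of convergence that is inverse-polynomial in $d$, $n$, $r$ and $\mu_0$, and we cover completion with auxiliary subspace information.
\end{abstract}

\tableofcontents

\section{Introduction}

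A recurring question in low-rank recovery is how far the number of measurements must exceed the number of unknowns. We study it for tensors in the tensor train (TT) format \cite{Oseledets2011} observed at random entries. A tensor of order $d$ with mode sizes at most $n$ and TT ranks at most $r$ has $O(dr^2n)$ parameters. The format is meant for large $d$, so the dependence on the order matters as much as the dependence on $n$ and $r$. The method we analyze is Riemannian gradient descent (RGD) on the manifold of tensors with fixed TT ranks. Our guarantees are local: a starting point near the solution is taken as given.

It helps to recall the answer for matrices first. The \textit{coherence} of an $r$-dimensional subspace of $\Real^n$ with orthogonal projection $P$ is
\begin{equation}\label{eq:coherence}
    \mu = \frac{n}{r} \max_{i} \| P e_i \|_2^2 .
\end{equation}
Let an $n \times n$ matrix of rank $r$ have column and row spaces of coherence at most $\mu_0$, and let $\Omega$ be a uniformly random collection of its entries. With $|\Omega| \gtrsim \mu_0 r n \log n$, the rescaled sampling operator is nearly an isometry on the tangent space to the manifold of rank-$r$ matrices \cite{CandesRecht2009, Recht2011}. This \textit{restricted isometry property} (RIP) implies local linear convergence of the RGD \cite{WeiEtAl2020}. A sample of the same order is necessary by a coupon collector argument \cite{CandesTao2010}. For matrices, then, the number of parameters has to be multiplied by a logarithm.

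Budzinskiy and Zamarashkin \cite{BZ} extended the sufficient conditions to tensor trains, using two generalizations of \eqref{eq:coherence}: the interface coherence and the core coherence. Their main results can be summarized as follows; the definitions are in Section~\ref{section:notation}.

\begin{theorem}[\cite{BZ}, Theorems 3.3, 3.5 and 3.8]\label{theorem:bz}
Let $\bm{A}$ have interface coherence at most $\mu_0$ and core coherence at most $\mu_1$. The RIP \eqref{eq:rip} with constant $\varepsilon$ holds with high probability if
\begin{equation*}
    |\Omega| \gtrsim \varepsilon^{-2} \min(\mu_0^2, \mu_1^{d-1})\, r^2 n \cdot d^2 \log n .
\end{equation*}
If it holds with $\varepsilon < (3 + 2\sqrt{d-1})^{-1}$, then the RGD \eqref{eq:rgd} converges linearly to $\bm{A}$ from every sufficiently close starting point.
\end{theorem}

The restriction on $\varepsilon$ costs one more factor of $d$, and the radius of convergence in \cite{BZ} is at most proportional to the sampling density, which is exponentially small in $d$. We prove that
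\begin{equation}\label{eq:main}
    |\Omega| \gtrsim \min(\mu_0^2, \mu_1^{d-1})\, r^2 n \cdot \Big( d + \log \frac{rn}{\delta} \Big)
\end{equation}
entries give both the RIP and local linear convergence with probability $1 - \delta$, and that this cannot be improved by more than a constant factor. The order and the logarithm are added rather than multiplied, so the logarithmic oversampling of matrix completion disappears for tensors of high order. The argument has four steps:
\begin{enumerate}
    \item show that a random entry of a tangent vector has subgaussian tails, on a scale $\sqrt{d}$ times smaller than the bound on its largest entry;
    \item prove local convergence of the RGD under a RIP with an absolute constant, with a radius that does not involve the sampling density;
    \item deduce the RIP from the tail bound at the sample size \eqref{eq:main};
    \item construct tensors for which a smaller sample does not determine the solution even locally.
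\end{enumerate}
Section~\ref{section:notation} fixes the notation. Section~\ref{section:contrib} states the results and compares them with earlier work, and Section~\ref{section:proofs} proves them. Section~\ref{section:discussion} describes what remains open. Appendix~\ref{section:related} reviews other approaches to completion, and Appendix~\ref{section:side} treats auxiliary subspace information.

\section{Notation and preliminaries}\label{section:notation}

Let $d \geq 2$, $[k] = \{1, \ldots, k\}$ and $\mathcal{I} = [n_1] \times \ldots \times [n_d]$. The $k$-th unfolding $X^{\langle k \rangle}$ of a tensor $\bm{X} \in \Real^{\mathcal{I}}$ is the matrix with rows indexed by $(i_1, \ldots, i_k)$ and columns by $(i_{k+1}, \ldots, i_d)$. The ranks of the unfoldings form the TT rank $\bm{r} = (r_1, \ldots, r_{d-1})$. We put $r_0 = r_d = 1$, $r = \max_k r_k$ and $n = \max_k n_k$. The TT rank is at most $\bm{r}$ exactly when $\bm{X}(i_1, \ldots, i_d) = G_1(i_1) \cdots G_d(i_d)$ for some \textit{cores} $G_k : [n_k] \to \Real^{r_{k-1} \times r_k}$. We write $\| \cdot \|_F$ for the Frobenius norm, $\| \cdot \|$ for the operator norm it induces, and $\| \cdot \|_2$ for the Euclidean norm of a vector or the spectral norm of a matrix. The symbol $\gtrsim$ hides absolute constants only.

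We often regard a tensor as a function of a uniformly random multi-index $\omega = (i_1, \ldots, i_d)$, and then denote it by $f$ or $g$. For a sample $\Omega = (\omega_1, \ldots, \omega_N)$, which may contain repetitions, set
\begin{equation*}
    \langle f, g \rangle_{L^2} = \E f(\omega) g(\omega), \qquad \langle f, g \rangle_{\Omega} = \frac{1}{N} \sum_{s=1}^{N} f(\omega_s) g(\omega_s), \qquad \| f \|_\infty = \max_\omega |f(\omega)| .
\end{equation*}
Thus $\| f \|_{L^2} = |\mathcal{I}|^{-1/2} \| f \|_F$. For vector- and matrix-valued functions, $\| \cdot \|_{L^2}$, $\| \cdot \|_\Omega$ and $\| \cdot \|_\infty$ are applied to the pointwise Frobenius norm. A \textit{random sample} consists of $N = |\Omega|$ independent uniform multi-indices.

Let $L_k(\bm{X})$ be the column space of $X^{\langle k \rangle}$, a space of functions of $(i_1, \ldots, i_k)$. Let $R_{k+1}(\bm{X})$ be its row space, a space of functions of $(i_{k+1}, \ldots, i_d)$. Put $L_0 = R_{d+1} = \Real$, and let $F_k = \Real^{n_k}$ be the space of functions of $i_k$. These spaces are nested:
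\begin{equation}\label{eq:nested}
    L_k \subseteq L_{k-1} \otimes F_k \quad (k < d), \qquad R_k \subseteq F_k \otimes R_{k+1} \quad (k > 1).
\end{equation}
The tensors of TT rank $\bm{r}$ form a smooth manifold $\Mr$ \cite{HoltzEtAl2012}. For $\bm{X}, \bm{X}' \in \Mr$ define
\begin{equation}\label{eq:mixed}
    T(\bm{X}, \bm{X}') = \sum_{k=1}^{d} L_{k-1}(\bm{X}) \otimes F_k \otimes R_{k+1}(\bm{X}').
\end{equation}
The tangent space to $\Mr$ at $\bm{X}$ is $T_{\bm{X}} = T(\bm{X}, \bm{X})$, and $\PP_{\bm{X}}$ denotes the orthogonal projection onto it.

The tensor to be recovered is $\bm{A} \in \Mr$, and $\sigma = \min_k \sigma_{r_k}(A^{\langle k \rangle})$ is the smallest positive singular value of its unfoldings. Denote by $\mu(A_{\leq k})$ and $\mu(A_{\geq k+1})$ the coherences \eqref{eq:coherence} of $L_k(\bm{A})$ and $R_{k+1}(\bm{A})$, with $\mu(A_{\leq 0}) = \mu(A_{\geq d+1}) = 1$. The \textit{interface coherence} $\mu_I(\bm{A})$ is the largest of these numbers. The \textit{core coherence} $\mu_C(\bm{A})$, introduced in \cite{BZ}, is the largest of
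\begin{equation*}
    \frac{r_{k-1} n_k}{r_k} \max_i \| G_k(i) \|_2^2 \quad (k < d), \qquad \frac{r_k n_k}{r_{k-1}} \max_i \| G'_k(i) \|_2^2 \quad (k > 1).
\end{equation*}
Here $G_k$ and $G_k'$ are cores of $\bm{A}$ with $\sum_i G_k(i)^T G_k(i) = I$ for $k < d$ and $\sum_i G'_k(i) G'_k(i)^T = I$ for $k > 1$. By \cite[Lemma 3.7]{BZ}, the bound $\mu_C(\bm{A}) \leq \mu_1$ implies
\begin{equation}\label{eq:core2interface}
    \mu(A_{\leq k}) \leq \mu_1^k, \qquad \mu(A_{\geq k+1}) \leq \mu_1^{d-k}.
\end{equation}

The sampling operator is $\RO \bm{X} = \sum_s \bm{X}(\omega_s) \bm{E}_{\omega_s}$, where $\bm{E}_\omega$ are the canonical basis tensors, and $\rho = N / |\mathcal{I}|$ is the sampling density. The RIP is the inequality
\begin{equation}\label{eq:rip}
    \| \PP_{\bm{A}} - \rho^{-1} \PP_{\bm{A}} \RO \PP_{\bm{A}} \| < \varepsilon .
\end{equation}
Since $\langle \rho^{-1} \RO f, g \rangle_{L^2} = \langle f, g \rangle_\Omega$, its left-hand side is the maximum of $|\langle f, g \rangle_\Omega - \langle f, g \rangle_{L^2}|$ over $f, g \in T_{\bm{A}}$ of unit $L^2$ norm. We use the RGD in exactly the form studied in \cite{BZ} (see also \cite{Steinlechner2016}):
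\begin{equation}\label{eq:rgd}
    \bm{X}_{t+1} = \ttsvd(\bm{X}_t - \alpha_t \bm{Y}_t), \qquad \bm{Y}_t = \PP_{\bm{X}_t} \RO (\bm{X}_t - \bm{A}), \qquad \alpha_t = \frac{\| \bm{Y}_t \|_F^2}{\langle \RO \bm{Y}_t, \bm{Y}_t \rangle_F},
\end{equation}
with $\bm{X}_{t+1} = \bm{X}_t$ if $\bm{Y}_t = 0$.

Two known estimates will be needed. The truncated TT-SVD returns a tensor of TT rank at most $\bm{r}$, and by \cite[Theorem 2.2]{Oseledets2011},
\begin{equation}\label{eq:ttsvd}
    \| \ttsvd(\bm{Z}) - \bm{Z} \|_F^2 \leq \sum_{k=1}^{d-1} \min_{\operatorname{rank} M \leq r_k} \| Z^{\langle k \rangle} - M \|_F^2 .
\end{equation}
The curvature bound \cite[Lemma 3.1]{BZ} gives, for every $\bm{X} \in \Mr$,
\begin{equation}\label{eq:curvature}
    \| (\Id - \PP_{\bm{X}})(\bm{X} - \bm{A}) \|_F \leq (d-1) \| \bm{X} - \bm{A} \|_F^2 / \sigma .
\end{equation}

\section{Our contributions}\label{section:contrib}

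\subsection{Tail bound for tangent vectors}

Both coherences enter our estimates through a single quantity.

\begin{definition}
The \textit{core leverage} of $\bm{A} \in \Mr$ is
\begin{equation}\label{eq:K}
    K = K(\bm{A}) = \max_{k \in [d]} \; r_{k-1} n_k r_k \, \mu(A_{\leq k-1}) \, \mu(A_{\geq k+1}).
\end{equation}
\end{definition}

This is the largest ratio $\| f \|_\infty^2 / \| f \|_{L^2}^2$ among tangent vectors obtained by varying one core. If $\mu_I(\bm{A}) \leq \mu_0$ and $\mu_C(\bm{A}) \leq \mu_1$, then \eqref{eq:core2interface} gives
\begin{equation}\label{eq:Kbound}
    K \leq \min(\mu_0^2, \mu_1^{d-1})\, r^2 n .
\end{equation}
When all cores vary, the ratio can be of order $dK$. For example, the all-ones tensor with equal mode sizes has $K = n$, its tangent vectors are the sums $h_1(i_1) + \ldots + h_d(i_d)$, and the largest ratio is $1 + d(n-1)$. In this example the summands are independent, so large entries are rare. Our first result shows that they are rare for every tensor train.

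\begin{lemma}\label{lemma:tail}
Let $\bm{A} \in \Mr$ and $f \in T_{\bm{A}}$ with $\| f \|_{L^2} = 1$. Then
\begin{equation*}
    \| f \|_\infty^2 \leq dK \qquad \text{and} \qquad \E \Big[ f^2 \exp\Big( \frac{f^2}{128 K} \Big) \Big] \leq 12 .
\end{equation*}
\end{lemma}

The first inequality is the kind of estimate used in \cite{BZ, CaiLiXia2022}. The second is new to our knowledge, and it is the source of the gain in sample complexity. The difficulty is that each of the $d$ summands of a tangent vector depends on all $d$ indices, so the summands are neither independent nor martingale differences. The weight $f^2$ in front of the exponential is essential for us, since it controls the share of $\| f \|_{L^2}^2$ carried by the large entries without losing a factor $\log K$.

\subsection{Local convergence of Riemannian gradient descent}

Along with the RIP, we use a one-sided bound on $3d$ small spaces:
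\begin{equation}\label{eq:marginal}
    \| g \|_\Omega \leq 2 \| g \|_{L^2} \quad \text{for all } g \text{ in } L_{k-1}(\bm{A}) \otimes F_k, \text{ in } F_k \otimes R_{k+1}(\bm{A}), \text{ or in } F_k, \quad k \in [d].
\end{equation}
It replaces the bound on $\| \RO \|$ assumed in \cite{WeiEtAl2020, BZ}, and Theorem~\ref{theorem:main} will show that it requires no additional samples.

\begin{theorem}\label{theorem:convergence}
Let $\bm{A} \in \Mr$. Suppose that $\Omega$ satisfies \eqref{eq:marginal} and the RIP \eqref{eq:rip} with $\varepsilon \leq 1/4$. If $\bm{X}_0 \in \Mr$ satisfies
\begin{equation}\label{eq:radius}
    \| \bm{X}_0 - \bm{A} \|_F \leq \frac{\varepsilon \, \sigma}{5000 \, d \sqrt{K}},
\end{equation}
then the iterates of the RGD \eqref{eq:rgd} remain in $\Mr$ and
\begin{equation*}
    \| \bm{X}_t - \bm{A} \|_F \leq (3\varepsilon)^t \, \| \bm{X}_0 - \bm{A} \|_F, \qquad t \geq 0 .
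\end{equation*}
\end{theorem}

Unlike in \cite[Theorem 3.3]{BZ}, neither the admissible $\varepsilon$ nor the rate depends on $d$, and the preservation of the rank is a conclusion rather than an assumption. The radius in \cite{BZ} is less than $\rho \sigma / 4$. The radius \eqref{eq:radius} is at least of order $\varepsilon \sigma / (d \mu_0 r \sqrt{n})$, which is exponentially larger for high-order tensors with bounded interface coherence and a sample of polynomial size. For small $d$, and for matrices in particular, we claim no improvement of the radius.

The method of Cai, Li and Xia \cite{CaiLiXia2022} converges from a neighborhood whose relative size does not shrink polynomially with $n$. However, it trims the entries at every step and needs on the order of $n^{d/2}$ samples. The observation that TT-SVD loses no factor $\sqrt{d}$ near the manifold is due to them; we use a simple version of it for tangent perturbations.

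\subsection{Recovery guarantees}

The following is our main result.

\begin{theorem}\label{theorem:main}
There is an absolute constant $C$ with the following property. Let $\bm{A} \in \Mr$ and $\varepsilon, \delta \in (0,1)$, and let $\Omega$ be a random sample with
\begin{equation}\label{eq:samples}
    |\Omega| \geq \frac{C}{\varepsilon^2} \, K(\bm{A}) \Big( d + \log \frac{rn}{\delta} \Big).
\end{equation}
Then \eqref{eq:rip} and \eqref{eq:marginal} hold with probability at least $1 - \delta$. If $\varepsilon \leq 1/4$, then on this event the RGD \eqref{eq:rgd} converges to $\bm{A}$ at the rate $3\varepsilon$ from every $\bm{X}_0 \in \Mr$ that satisfies \eqref{eq:radius}.
\end{theorem}

Taking $\varepsilon = 1/4$ and using \eqref{eq:Kbound} gives \eqref{eq:main}. The starting point may depend on $\Omega$, and the sample size does not depend on the condition numbers of the unfoldings. For $d = 2$ we have $K \leq \mu_0 r n$ and recover the order of the matrix bound.

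Theorem~\ref{theorem:bz} and the similar RIP estimate in \cite{CaiLiXia2022} come from the matrix Bernstein inequality. Part of their loss is easy to remove: applying the inequality inside the tangent space, as is standard in least squares approximation \cite{Rudelson1999, CohenEtAl2013}, gives a sample size of order $\varepsilon^{-2} K d \log(drn/\delta)$. Theorem~\ref{theorem:main} also improves on this refinement, by a factor of order $\min(d, \log(drn/\delta))$. At the confidence level $\delta = n^{-cd}$ used in \cite{BZ}, that factor is of order $d$.

The closest recent result is due to Cai, Li, Zhang and Zhang \cite{CaiLiZhangZhang2026}, who analyze an online RGD that draws fresh entries at each step. In our notation, and with the dependence on the mode size and the coherence suppressed as in their Theorem~1, it reaches accuracy $\tau$ after order $d^2 r^2 \log(1/\tau)$ entries, starting from a distance of order $\sigma / (d^2 r^2)$. Under the same convention, Theorem~\ref{theorem:main} gives convergence to the exact solution with one fixed sample of order $r^2 (d + \log r)$, starting from a distance of order $\sigma / (dr)$. Their work also addresses noisy measurements and initialization, which we do not.

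We now show that \eqref{eq:samples} is sharp for fixed $\varepsilon$. Let $d \geq 3$, $n_1 = \ldots = n_d = n$ and $\bm{r} = (r, \ldots, r)$. Choose positive integers $s$ and $q$ with $rs \leq n$ and $\max(2, s) \leq q \leq n$, and disjoint sets $J_1, \ldots, J_r \subseteq [n]$ of size $s$. Define
\begin{equation}\label{eq:example}
    \bm{A}(i_1, \ldots, i_d) = \sum_{\alpha=1}^{r} \one\{ i_1 \in J_\alpha \} \, \one\{ i_2, \ldots, i_{d-1} \leq q \} \, \one\{ i_d \in J_\alpha \}.
\end{equation}

\begin{theorem}\label{theorem:lower}
The tensor \eqref{eq:example} belongs to $\Mr$ and has
\begin{equation}\label{eq:example_values}
    K = n \Big( \frac{n}{s} \Big)^2 \Big( \frac{n}{q} \Big)^{d-3}, \qquad \mu_I(\bm{A}) = \frac{n}{rs} \Big( \frac{n}{q} \Big)^{d-2}, \qquad \mu_C(\bm{A}) = \max\Big( \frac{n}{rs}, \frac{n}{q} \Big).
\end{equation}
Let $0 < \delta \leq 1/4$ and let $\Omega$ be a random sample with
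\begin{equation*}
    |\Omega| \leq \frac{K}{16} \Big( d + \log \frac{rn}{\delta} \Big).
\end{equation*}
Then, with probability greater than $\delta$, every neighborhood of $\bm{A}$ contains another tensor of $\Mr$ that agrees with $\bm{A}$ on $\Omega$, and the RIP \eqref{eq:rip} fails for all $\varepsilon \leq 1$.
\end{theorem}

These other tensors are fixed points of the RGD, and the data do not distinguish them from $\bm{A}$. Two choices of $s$ and $q$ match the two terms in \eqref{eq:main}.
\begin{itemize}
    \item Let $r$ divide $n$ and let $1 \leq \mu_0 \leq n/r$. Then $q = n$ and $s = \lceil n / (\mu_0 r) \rceil$ give $\mu_I(\bm{A}) \leq \mu_0$ and $K \geq \mu_0^2 r^2 n / 4$.
    \item Let $\mu_1 \geq 1$ be such that $n / \mu_1 \geq 2$ is a multiple of $r$. Then $q = rs = n / \mu_1$ gives $\mu_C(\bm{A}) = \mu_1$ and $K = \mu_1^{d-1} r^2 n$.
\end{itemize}
In these ranges, Theorems~\ref{theorem:main} and \ref{theorem:lower} determine the worst-case sample complexity of local recovery under either coherence assumption, jointly in the coherence, $d$, $n$, $r$ and $\delta$.

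\subsection{Tensor train completion with auxiliary subspace information}

Suppose that the mode-$k$ fibers of $\bm{A}$ are known to lie in the span of a matrix $Q_k \in \Real^{n_k \times m_k}$ with orthonormal columns, and let $\mu(Q_k)$ be the coherence of this span. Put $m = \max_k m_k$, and let $K_Q$ be given by \eqref{eq:K} with $\mu(Q_k) m_k$ in place of $n_k$. We show in Appendix~\ref{section:side} that Theorem~\ref{theorem:main} holds for the corresponding RGD with $K_Q$ and $m$ in place of $K$ and $n$. If $\mu(Q_k) \leq \mu_2$ for all $k$, local convergence therefore follows from
\begin{equation*}
    |\Omega| \gtrsim \min(\mu_0^2, \mu_1^{d-1})\, \mu_2 \, r^2 m \Big( d + \log \frac{rm}{\delta} \Big).
\end{equation*}
For comparison, \cite[Theorem B.5]{BZ} requires order $\mu_1^{d-1} \mu_2 r^2 m \, d^2 \log m$ entries for the RIP with a fixed constant.

\section{Proofs of main results}\label{section:proofs}

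We write $\nu_k = n_k$, so that
\begin{equation}\label{eq:nikolskii}
    \| h \|_\infty^2 \leq \nu_k \| h \|_{L^2}^2, \qquad h \in F_k .
\end{equation}
The separate symbols $F_k$ and $\nu_k$ will let us reuse the proofs in Appendix~\ref{section:side}. Let $u_k$ and $v_{k+1}$ be column vectors of functions whose entries are $L^2$-orthonormal bases of $L_k(\bm{A})$ and $R_{k+1}(\bm{A})$, with $u_0 = v_{d+1} = 1$. Put $a_k = \| u_k \|_\infty$ and $b_{k+1} = \| v_{k+1} \|_\infty$. Then
\begin{equation*}
    a_k^2 = r_k \mu(A_{\leq k}) \geq 1, \qquad b_{k+1}^2 = r_k \mu(A_{\geq k+1}) \geq 1, \qquad K = \max_k a_{k-1}^2 \nu_k b_{k+1}^2 .
\end{equation*}
Let $\FF_k$ be the $\sigma$-algebra generated by $i_1, \ldots, i_k$.

\subsection{Tail bound for tangent vectors}

We begin with the usual gauge conditions \cite{HoltzEtAl2012}, which apply equally to the spaces \eqref{eq:mixed}.

\begin{lemma}\label{lemma:gauge}
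Every $f \in T(\bm{X}, \bm{X}')$ is a sum of pairwise orthogonal terms $f_k \in L_{k-1}(\bm{X}) \otimes F_k \otimes R_{k+1}(\bm{X}')$, $k \in [d]$. For $k \geq 2$ and fixed $i_1, \ldots, i_{k-1}$, the function $f_k$ is orthogonal to $R_k(\bm{X}')$.
\end{lemma}
\begin{proof}
Start from any decomposition as in \eqref{eq:mixed}. For $k = d, \ldots, 2$ in turn, subtract from $f_k$ its projection onto $L_{k-1}(\bm{X}) \otimes R_k(\bm{X}')$ and add this projection to $f_{k-1}$. By \eqref{eq:nested}, both terms stay in their spaces. This gives the last assertion. For $j < k$ and fixed $i_1, \ldots, i_{k-1}$, the function $f_j$ belongs to $R_k(\bm{X}')$ by \eqref{eq:nested}, so $f_j \perp f_k$.
\end{proof}

We also need two consequences of nestedness. For $0 \leq j \leq k < d$, every $g \in L_k(\bm{A})$ can be written as $g = u_j^T h(i_{j+1}, \ldots, i_k)$ with $\| h \|_{L^2} = \| g \|_{L^2}$. Hence
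\begin{equation}\label{eq:conditional}
    \E [ g^2 \mid \FF_j ] \leq a_j^2 \| g \|_{L^2}^2, \qquad g \in L_k(\bm{A}).
\end{equation}
For $j = k-1$ the entries of $h$ lie in $F_k$, so $\| g \|_\infty^2 \leq a_{k-1}^2 \nu_k \| g \|_{L^2}^2$. Maximizing over $g$ gives $a_k^2 \leq a_{k-1}^2 \nu_k$, and therefore
\begin{equation}\label{eq:bond}
    a_k^2 \, b_{k+1}^2 \leq K, \qquad k \in [d-1].
\end{equation}

The proof below cuts a tangent vector into bounded pieces at stopping times, in the manner of the John--Nirenberg inequality for martingales \cite{Garsia1973}. The stopping rule looks at the coefficients of a partial sum in the basis $v_{k+1}$. Unlike the partial sum itself, these coefficients do not depend on the later indices.

\begin{proof}[Proof of Lemma~\ref{lemma:tail}]
Apply Lemma~\ref{lemma:gauge} and write $f_k = u_{k-1}^T Y_k(i_k) v_{k+1}$, where the matrix $Y_k$ has entries in $F_k$. Let $y_k = \| Y_k \|_{L^2} = \| f_k \|_{L^2}$. Then $\sum_k y_k^2 = 1$, and \eqref{eq:nikolskii} gives
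\begin{equation}\label{eq:jump}
    \| f_k \|_\infty \leq \sqrt{K} \, y_k .
\end{equation}
The first assertion follows from the Cauchy--Schwarz inequality.

\textit{Partial sums.} For $k \geq 2$, write $v_k = V_k(i_k) v_{k+1}$. Orthonormality and the gauge condition give $\E V_k V_k^T = I$ and $\E Y_k V_k^T = 0$. For $0 \leq j \leq k \leq d$, define $\FF_k$-measurable row vectors by
\begin{equation*}
    z_{j,j} = 0, \qquad z_{j,k} = z_{j,k-1} V_k(i_k) + u_{k-1}^T Y_k(i_k),
\end{equation*}
where the first term is omitted for $k = j+1$. By induction, $z_{j,k} v_{k+1} = f_{j+1} + \ldots + f_k$. The two identities for $V_k$ give
\begin{equation*}
    \E \big[ \| z_{j,k} \|_2^2 \mid \FF_{k-1} \big] = \| z_{j,k-1} \|_2^2 + \E \big[ \| u_{k-1}^T Y_k \|_2^2 \mid \FF_{k-1} \big].
\end{equation*}
Thus $\| z_{j,k} \|_2^2$ is a submartingale in $k$. For fixed $i_k$, the entries of $u_{k-1}^T Y_k(i_k)$ lie in $L_{k-1}(\bm{A})$. Applying \eqref{eq:conditional} to them and averaging over $i_k$, we get
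\begin{equation}\label{eq:energy}
    \E \big[ \| z_{j,k} \|_2^2 \mid \FF_j \big] \leq a_j^2 \sum_{l=j+1}^{k} y_l^2 .
\end{equation}

\textit{Stopping times.} Fix an integer $p \geq 1$, and put $\lambda = e \sqrt{K/p}$ and $\gamma = K / \lambda^2 = p / e^2$. Let $\tau_0 = 0$ and
\begin{equation*}
    \tau_{h+1} = \min \big\{ k : \tau_h < k < d, \ b_{k+1} \| z_{\tau_h, k} \|_2 > \lambda \big\},
\end{equation*}
with $\tau_{h+1} = d$ if the set is empty. For $0 \leq k < d$, consider the weighted probabilities
\begin{equation*}
    \phi_h(k) = \sum_{j=0}^{k} a_j^2 \, \Prob\{ \tau_h = j \}, \qquad \phi_0(k) = 1 .
\end{equation*}
If $\tau_h = j$ and $\tau_{h+1} = l < d$, then \eqref{eq:bond} gives $a_l^2 \leq K / b_{l+1}^2 \leq \gamma \| z_{j,l} \|_2^2$. This event belongs to $\FF_l$. The submartingale property and \eqref{eq:energy} therefore yield
\begin{align*}
    \phi_{h+1}(k) &\leq \gamma \sum_{0 \leq j < l \leq k} \E \big[ \| z_{j,l} \|_2^2 \, \one\{ \tau_h = j, \, \tau_{h+1} = l \} \big] \leq \gamma \sum_{0 \leq j < k} \E \big[ \| z_{j,k} \|_2^2 \, \one\{ \tau_h = j \} \big] \\
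    &\leq \gamma \sum_{0 \leq j < k} a_j^2 \, \Prob\{ \tau_h = j \} \sum_{l=j+1}^{k} y_l^2 = \gamma \sum_{l=1}^{k} y_l^2 \, \phi_h(l-1).
\end{align*}
Iterating this inequality and using $p! \geq (p/e)^p$, we obtain
\begin{equation*}
    \phi_p(d-1) \leq \gamma^p \sum_{l_1 < \ldots < l_p} y_{l_1}^2 \cdots y_{l_p}^2 \leq \frac{\gamma^p}{p!} \leq e^{-p}.
\end{equation*}

\textit{Splitting the tangent vector.} Let $g = \sum_{k > \tau_p} f_k$. It equals the scalar $z_{j,d}$ when $\tau_p = j$, and it vanishes when $\tau_p = d$. By \eqref{eq:energy},
\begin{equation*}
    \E g^2 \leq \phi_p(d-1) \leq e^{-p}.
\end{equation*}
The difference $f - g$ consists of at most $p$ nonempty blocks $\tau_{h-1} < k \leq \tau_h$. Within a block, the terms with $k < \tau_h$, if there are any, sum to $z_{\tau_{h-1}, \tau_h - 1} v_{\tau_h}$. This is at most $\lambda$ in absolute value, since the rule did not stop at $\tau_h - 1$. The last term is bounded by \eqref{eq:jump}. The last indices of the blocks are distinct, so the Cauchy--Schwarz inequality gives
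\begin{equation*}
    |f - g| \leq p \lambda + \sqrt{Kp} \leq 4 \sqrt{Kp}.
\end{equation*}
Consequently $|g| \geq |f| / 2$ wherever $f^2 > 64 K p$, and
\begin{equation*}
    \E \big[ f^2 \, \one\{ f^2 > 64 K p \} \big] \leq 4 e^{-p}, \qquad p = 1, 2, \ldots
\end{equation*}
Dividing the range of $f^2$ into intervals of length $64K$, we conclude that
\begin{equation*}
    \E \big[ f^2 e^{f^2 / (128 K)} \big] \leq e^{1/2} \Big( 1 + 4 \sum_{p \geq 1} e^{-p/2} \Big) < 12 . \qedhere
\end{equation*}
\end{proof}

\subsection{Local convergence of Riemannian gradient descent}

The iteration commutes with scaling, so in this subsection we assume $\sigma = |\mathcal{I}|^{1/2}$. Then $\| \bm{X} - \bm{A} \|_F / \sigma = \| \bm{X} - \bm{A} \|_{L^2}$, and $\bm{A} = u_k^T \Sigma_k v_{k+1}$ for square matrices $\Sigma_k$ with $\| \Sigma_k^{-1} \|_2 \leq 1$.

For every $\bm{X} \in \Mr$, the error $\bm{X} - \bm{A}$ belongs to $T(\bm{X}, \bm{A})$, because $\bm{X}$ lies in the last summand of \eqref{eq:mixed} and $\bm{A}$ lies in the first. The next lemma transfers the RIP both to this space and to the tangent space at $\bm{X}$.

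\begin{lemma}\label{lemma:transfer}
Under the assumptions on $\Omega$ in Theorem~\ref{theorem:convergence}, let $\bm{X} \in \Mr$ satisfy $\eta = \| \bm{X} - \bm{A} \|_{L^2} \leq \varepsilon / (5000 d \sqrt{K})$. Then for all $f, g \in T_{\bm{X}} \cup T(\bm{X}, \bm{A})$,
\begin{equation*}
    | \langle f, g \rangle_\Omega - \langle f, g \rangle_{L^2} | \leq 1.05 \, \varepsilon \, \| f \|_{L^2} \| g \|_{L^2}.
\end{equation*}
\end{lemma}
\begin{proof}
Let $\Delta = \bm{X} - \bm{A}$ and $E = \| \Delta \|_\infty$. Put $\hat{u}_0 = \hat{v}_{d+1} = 1$, and for $k \in [d-1]$ define
\begin{equation*}
    \hat{u}_k = \Sigma_k^{-T} \, \E [ \bm{X} v_{k+1} \mid i_1, \ldots, i_k ], \qquad \hat{v}_{k+1} = \Sigma_k^{-1} \, \E [ \bm{X} u_k \mid i_{k+1}, \ldots, i_d ].
\end{equation*}
Their entries lie in $L_k(\bm{X})$ and $R_{k+1}(\bm{X})$, and the same formulas with $\bm{A}$ in place of $\bm{X}$ return $u_k$ and $v_{k+1}$. Bessel's inequality gives $\| \hat{u}_k - u_k \|_2^2 \leq \E [ \Delta^2 \mid \FF_k ]$. Hence
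\begin{equation*}
    \| \hat{u}_k - u_k \|_{L^2} \leq \eta, \qquad \| \hat{u}_k - u_k \|_\infty \leq E,
\end{equation*}
and likewise for $\hat{v}_{k+1} - v_{k+1}$. In particular, the Gram matrices of $\hat{u}_k$ and $\hat{v}_{k+1}$ are at least $(1 - \eta)^2 I$, so their entries are bases of $L_k(\bm{X})$ and $R_{k+1}(\bm{X})$.

Let $\tilde{v} = \hat{v}$ if $f \in T_{\bm{X}}$, and $\tilde{v} = v$ if $f \in T(\bm{X}, \bm{A})$. Expand the orthogonal terms from Lemma~\ref{lemma:gauge} in these bases. Since $(1 - \eta)^{-2} \leq 2$, we get
\begin{equation}\label{eq:expansion}
    f = \sum_{k=1}^{d} \hat{u}_{k-1}^T Y_k(i_k) \tilde{v}_{k+1}, \qquad \sum_{k=1}^{d} \| Y_k \|_{L^2} \leq 2 \sqrt{d} \, \| f \|_{L^2}.
\end{equation}
Apply this first to $\Delta \in T(\bm{X}, \bm{A})$. We have $\| \hat{u}_{k-1} \|_\infty \leq a_{k-1} + E \leq (1 + E) a_{k-1}$, so \eqref{eq:nikolskii} gives $E \leq 2 (1 + E) \sqrt{dK} \eta$. As $\sqrt{dK} \eta \leq 1/4$, it follows that
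\begin{equation*}
    E \leq 4 \sqrt{dK} \, \eta \leq 1 .
\end{equation*}

Now let $f$ in \eqref{eq:expansion} have unit $L^2$ norm, and put $f^\circ = \sum_k u_{k-1}^T Y_k v_{k+1} \in T_{\bm{A}}$. Pointwise,
\begin{equation*}
    | f - f^\circ | \leq \sum_{k=1}^{d} \Big( E \| Y_k v_{k+1} \|_2 + E \| u_{k-1}^T Y_k \|_2 + E^2 \| Y_k \|_F \Big).
\end{equation*}
Each of the functions $Y_k v_{k+1}$, $u_{k-1}^T Y_k$ and $Y_k$ has $L^2$ norm $\| Y_k \|_{L^2}$, and its entries lie in one of the spaces in \eqref{eq:marginal}. Therefore
\begin{equation*}
    \max \big( \| f - f^\circ \|_{L^2}, \, \| f - f^\circ \|_\Omega \big) \leq 12 \sqrt{d} \, E \leq 48 d \sqrt{K} \eta \leq \zeta, \qquad \zeta = \varepsilon / 100 .
\end{equation*}
By the RIP, $\| f^\circ \|_\Omega \leq \sqrt{1 + \varepsilon} (1 + \zeta)$. Since $\varepsilon \leq 1/4$, both norms of both $f$ and $f^\circ$ are at most $1.124$. Construct $g^\circ$ in the same way for $g$ of unit norm. Replacing $(f, g)$ by $(f^\circ, g^\circ)$ changes $\langle f, g \rangle_\Omega$ by at most $2.25 \zeta$ and $\langle f, g \rangle_{L^2}$ by at most $(2 + \zeta) \zeta$. The RIP for $f^\circ$ and $g^\circ$ now gives
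\begin{equation*}
    | \langle f, g \rangle_\Omega - \langle f, g \rangle_{L^2} | \leq \varepsilon (1 + \zeta)^2 + 4.26 \zeta \leq \varepsilon + 5 \zeta . \qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:convergence}]
It suffices to analyze one step from a point $\bm{X} = \bm{X}_t \in \Mr$, $\bm{X} \neq \bm{A}$, in the ball \eqref{eq:radius}. Keep the notation $\Delta$ and $\eta$. Put $\varepsilon' = 1.05 \varepsilon$ and $g = \rho^{-1} \bm{Y}_t \in T_{\bm{X}}$. For every $f \in T_{\bm{X}}$,
\begin{equation*}
    \langle g - \PP_{\bm{X}} \Delta, f \rangle_{L^2} = \langle \Delta, f \rangle_\Omega - \langle \Delta, f \rangle_{L^2}.
\end{equation*}
Lemma~\ref{lemma:transfer} gives $\| g - \PP_{\bm{X}} \Delta \|_{L^2} \leq \varepsilon' \eta$, and \eqref{eq:curvature} gives $\| \Delta - \PP_{\bm{X}} \Delta \|_{L^2} \leq d \eta^2$. In particular, $g \neq 0$. The step is $\alpha_t \bm{Y}_t = \beta g$ with $\beta = \| g \|_{L^2}^2 / \| g \|_\Omega^2$, and Lemma~\ref{lemma:transfer} shows that $(1 + \varepsilon')^{-1} \leq \beta \leq (1 - \varepsilon')^{-1}$. Splitting the error as in \cite{WeiEtAl2020, BZ}, we get
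\begin{align*}
    \| \Delta - \beta g \|_{L^2} &\leq \| \Delta - \PP_{\bm{X}} \Delta \|_{L^2} + |1 - \beta| \, \| \PP_{\bm{X}} \Delta \|_{L^2} + \beta \| \PP_{\bm{X}} \Delta - g \|_{L^2} \\
    &\leq \Big( d \eta + \frac{2 \varepsilon'}{1 - \varepsilon'} \Big) \eta \leq 2.9 \, \varepsilon \eta .
\end{align*}
This also shows that $\| \beta g \|_{L^2} \leq 2 \eta$.

It remains to bound the truncation error of $\bm{Z} = \bm{X} - \beta g$. Fix $k \in [d-1]$. By \eqref{eq:nested}, the $k$-th unfolding of each summand of a tangent vector has its columns in $L_k(\bm{X})$ or its rows in $R_{k+1}(\bm{X})$. In orthonormal bases that extend bases of these two spaces, we therefore have
\begin{equation*}
    |\mathcal{I}|^{-1/2} Z^{\langle k \rangle} = \begin{bmatrix} M_{11} & M_{12} \\ M_{21} & 0 \end{bmatrix}, \qquad \sigma_{r_k}(M_{11}) \geq 1 - 3 \eta \geq \tfrac{1}{2}, \qquad \| M_{12} \|_F^2 + \| M_{21} \|_F^2 \leq 4 \eta^2 .
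\end{equation*}
Replacing the zero block by $M_{21} M_{11}^{-1} M_{12}$, whose Frobenius norm is at most $4 \eta^2$, produces a matrix of rank $r_k$. By \eqref{eq:ttsvd}, $\| \bm{X}_{t+1} - \bm{Z} \|_{L^2} \leq 4 \sqrt{d} \, \eta^2 \leq 0.1 \varepsilon \eta$. Hence $\| \bm{X}_{t+1} - \bm{A} \|_{L^2} \leq 3 \varepsilon \eta$, and $\bm{X}_{t+1}$ stays in the ball \eqref{eq:radius}. Its TT rank is at most $\bm{r}$, and no unfolding can have a smaller rank because $\| \bm{X}_{t+1} - \bm{A} \|_F < \sigma$. Thus $\bm{X}_{t+1} \in \Mr$.
\end{proof}

\subsection{Recovery guarantees: upper bound}

The matrix Bernstein inequality cannot exploit the second part of Lemma~\ref{lemma:tail}, so we use the moment estimate below. We include it as a tool, with a full proof and with no claim of priority. The strategy is to treat multiplication by the random matrix as an operator that raises, preserves or lowers the degree in an orthogonal expansion. Heidary \cite{Heidary2026} used this strategy to obtain additive dependence on the dimension and the moment order for sparse embeddings, and Bandeira et al.\ \cite{BandeiraEtAl2026} developed it on Fock spaces. Our vectors have dependent coordinates, which we handle with weighted norms.

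\begin{lemma}\label{lemma:moment}
Let $x \in \Real^D$ be a random vector with finitely many values such that $\E x x^T = I$ and $\| x \|_2^2 \leq B$. Suppose that for some $H \geq 1$ and all unit vectors $\theta$,
\begin{equation}\label{eq:marginal_tail}
    \E \big[ \langle x, \theta \rangle^2 \exp( \langle x, \theta \rangle^2 / H ) \big] \leq 12 .
\end{equation}
Let $x_1, \ldots, x_N$ be independent copies of $x$ and let $Z = \sum_s (x_s x_s^T - I)$. Then for every integer $p \geq 1$,
\begin{equation*}
    \E \operatorname{tr} Z^{2p} \leq D \big[ 10^5 ( \sqrt{N \Lambda} + \Lambda ) \big]^{2p}, \qquad \Lambda = B + 2Hp .
\end{equation*}
\end{lemma}
\begin{proof}
\textit{Biased samples.} Let $\mathcal{D}$ consist of the constant function $1$ and the functions $\langle x, \theta \rangle^2$ with $\| \theta \|_2 = 1$. These are probability densities with respect to the law of $x$. For $y, y' \geq 0$ we have $y' e^{y/H} \leq y' e^{y'/H} + y e^{y/H}$. Hence \eqref{eq:marginal_tail} implies
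\begin{equation}\label{eq:tilted}
    \E \big[ h(x) \exp( \langle x, \theta \rangle^2 / H ) \big] \leq 24, \qquad h \in \mathcal{D}, \quad \| \theta \|_2 \leq 1 .
\end{equation}
Put $\ell = 2p$, and let $w(S) = (1 + \| S \|_2 / \Lambda)^2$ for positive semidefinite $S$. Let $\xi_1, \ldots, \xi_\ell$ be any sequence in which the conditional law of each vector, given the preceding ones, has a density in $\mathcal{D}$. We claim that
\begin{equation}\label{eq:short}
    \E \, w(S)^{\ell} \leq 30720^{\ell}, \qquad S = \sum_{j=1}^{\ell} \xi_j \xi_j^T .
\end{equation}
Let $q_1, \ldots, q_\ell$ be the Gram--Schmidt orthonormalization of the sequence, with $q_j = 0$ if $\xi_j$ lies in the span of its predecessors. The matrix $(\langle \xi_j, q_l \rangle)_{j,l}$ is lower triangular and has norm $\| S \|_2^{1/2}$. Its diagonal part has norm at most $\sqrt{B}$. If $G$ is its strictly lower part, then $\| S \|_2 \leq 2B + 2 \| G \|_2^2$.

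For a fixed unit vector $c \in \Real^\ell$ we have $(Gc)_j = \langle \xi_j, \sum_{l<j} c_l q_l \rangle$. The second vector has norm at most one and is determined by $\xi_1, \ldots, \xi_{j-1}$. Repeated conditioning and \eqref{eq:tilted} give $\E \exp( \| Gc \|_2^2 / H ) \leq 24^\ell$. The unit sphere has a $1/2$-net of at most $5^\ell$ points, and $\| G \|_2$ is at most twice the maximum of $\| Gc \|_2$ over the net. Thus $\E \exp( \| G \|_2^2 / (4H) ) \leq 120^\ell$. The claim follows from
\begin{equation*}
    1 + \frac{\| S \|_2}{\Lambda} \leq 3 + \frac{2 \| G \|_2^2}{H \ell} \leq 16 \exp\Big( \frac{\| G \|_2^2}{8 H \ell} \Big).
\end{equation*}

\textit{Weights.} On positive semidefinite matrices, define $W_0 = 1$ and
\begin{equation}\label{eq:weights}
    W_{j+1}(S) = \max_{h \in \mathcal{D}} \E \big[ h(x) \, w(S + x x^T) \, W_j(S + x x^T) \big].
\end{equation}
By induction, each $W_j$ is nondecreasing in the semidefinite order, and therefore $W_{j+1} \geq w W_j \geq W_j$. Start from $S = 0$ and draw each new vector from a maximizing density. This produces a sequence as in the first step, for which
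\begin{equation}\label{eq:weight_zero}
    W_\ell(0) = \E \prod_{j=1}^{\ell} w( \xi_1 \xi_1^T + \ldots + \xi_j \xi_j^T ) \leq 30720^{\ell}
\end{equation}
by \eqref{eq:short} and the monotonicity of $w$.

\textit{One multiplication by $Z$.} Let $\E_s$ denote averaging over $x_s$. An $\Real^D$-valued function $\psi$ of $x_1, \ldots, x_N$ has a unique orthogonal decomposition $\psi = \sum_{J \subseteq [N]} \psi_J$, where $\psi_J$ depends only on $(x_s)_{s \in J}$ and $\E_s \psi_J = 0$ for $s \in J$ \cite{Hoeffding1948}. Its degree is the largest $|J|$ with $\psi_J \neq 0$. For any family of random vectors indexed by $J$, put
\begin{equation*}
    \tn{\psi}_j^2 = \sum_J \E \big[ W_j(S_J) \| \psi_J \|_2^2 \big], \qquad S_J = \sum_{s \in J} x_s x_s^T .
\end{equation*}
These norms increase with $j$, and for the decomposition above $\tn{\psi}_0^2 = \E \| \psi \|_2^2$.

For $s \in J$, let $\chi_{J,s} = \E_s [ x_s x_s^T \psi_J ]$. If $s \notin J$, the product $(x_s x_s^T - I) \psi_J$ is a component indexed by $J \cup s$. If $s \in J$, it is the sum of $\chi_{J,s}$, which is indexed by $J \setminus s$, and a component indexed by $J$. Consequently,
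\begin{equation}\label{eq:six}
    (Z \psi)_J = \sum_{s \in J} x_s \langle x_s, \psi_{J \setminus s} \rangle - \sum_{s \in J} \psi_{J \setminus s} + S_J \psi_J - |J| \psi_J - \sum_{s \in J} \chi_{J,s} + \sum_{s \notin J} \chi_{J \cup s, s},
\end{equation}
and the degree grows by at most one. Suppose that $\psi$ has degree less than $p$, so that only sets with $|J| \leq p$ contribute. We show that the squared norms $\tn{\cdot}_j^2$ of the six terms in \eqref{eq:six} are at most $\tn{\psi}_{j+2}^2$ times
\begin{equation}\label{eq:six_bounds}
    N \Lambda, \qquad N p, \qquad \Lambda^2, \qquad p^2, \qquad p \Lambda, \qquad N \Lambda,
\end{equation}
respectively.

The squared length of the first term is at most $\| S_J \|_2 \sum_{s \in J} \langle x_s, \psi_{J \setminus s} \rangle^2$, and $\| S_J \|_2 \leq \Lambda w(S_J)$. The vector $\psi_{J \setminus s}$ does not depend on $x_s$, so \eqref{eq:weights} gives
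\begin{equation*}
    \E_s \big[ w(S_J) W_j(S_J) \langle x_s, \psi_{J \setminus s} \rangle^2 \big] \leq W_{j+1}(S_{J \setminus s}) \| \psi_{J \setminus s} \|_2^2 .
\end{equation*}
Each set occurs as $J \setminus s$ at most $N$ times, which proves the first bound. The second is obtained in the same way from the Cauchy--Schwarz inequality and the case $h = 1$ of \eqref{eq:weights}, which gives
\begin{equation}\label{eq:average_weight}
    \E_s W_j(S_J) \leq W_{j+1}(S_{J \setminus s}).
\end{equation}
The third bound follows from $\| S_J \|_2^2 \leq \Lambda^2 w(S_J)$, and the fourth from $|J| \leq p$.

For the last two terms, $\E x x^T = I$ and Bessel's inequality give $\| \chi_{J,s} \|_2^2 \leq \E_s \langle x_s, \psi_J \rangle^2$. By the monotonicity of the weights,
\begin{equation*}
    \Gamma := \sum_J \sum_{s \in J} \E \big[ W_{j+1}(S_{J \setminus s}) \| \chi_{J,s} \|_2^2 \big] \leq \sum_J \E \big[ W_{j+1}(S_J) \, \psi_J^T S_J \psi_J \big] \leq \Lambda \tn{\psi}_{j+2}^2 .
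\end{equation*}
Since $\chi_{J,s}$ does not depend on $x_s$, the Cauchy--Schwarz inequality and \eqref{eq:average_weight} bound the squared norm of the fifth term by $p \Gamma$. The Cauchy--Schwarz inequality and $W_j \leq W_{j+1}$ bound that of the sixth by $N \Gamma$. This proves \eqref{eq:six_bounds}. As $p \leq \Lambda$, we obtain
\begin{equation*}
    \tn{Z \psi}_j \leq 3 ( \sqrt{N \Lambda} + \Lambda ) \, \tn{\psi}_{j+2}.
\end{equation*}

\textit{Conclusion.} For a fixed unit vector $\theta$, apply the last inequality successively to $\psi = Z^{p-1} \theta, \ldots, Z \theta, \theta$. This gives
\begin{equation*}
    \E \| Z^p \theta \|_2^2 \leq \big[ 3 ( \sqrt{N \Lambda} + \Lambda ) \big]^{2p} \, W_{2p}(0).
\end{equation*}
Insert \eqref{eq:weight_zero} and sum over an orthonormal basis of $\Real^D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:main}]
Let $U$ be either $T_{\bm{A}}$ or one of the $3d$ spaces in \eqref{eq:marginal}. Its dimension $D$ is at most $d r^2 n$. Let $x(\omega) \in \Real^D$ list the values of an $L^2$-orthonormal basis of $U$. Then $\E x x^T = I$, and the functions $\langle x, \theta \rangle$ with $\| \theta \|_2 = 1$ are exactly the elements of $U$ of unit norm. Moreover, $\| Z \|_2 / N$ is the maximum of $| \langle f, g \rangle_\Omega - \langle f, g \rangle_{L^2} |$ over such elements $f$ and $g$.

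The assumptions of Lemma~\ref{lemma:moment} hold with $B = dK$ and $H = 128K$. For $T_{\bm{A}}$ this is Lemma~\ref{lemma:tail}. For the other spaces it follows from $\| g \|_\infty^2 \leq a_{k-1}^2 \nu_k b_{k+1}^2 \| g \|_{L^2}^2 \leq K \| g \|_{L^2}^2$.

Take $p = \lceil \log(4 d^2 r^2 n / \delta) \rceil$. Since $\log d \leq d$, the quantity $\Lambda = dK + 256 K p$ is at most an absolute constant times $K (d + \log(rn/\delta))$. If $C$ in \eqref{eq:samples} is large enough, then $10^5 ( \sqrt{N \Lambda} + \Lambda ) \leq \varepsilon N / e$. Markov's inequality gives
\begin{equation*}
    \Prob \{ \| Z \|_2 \geq \varepsilon N \} \leq D e^{-2p} \leq \frac{\delta}{4d}.
\end{equation*}
A union bound over the $3d + 1$ spaces proves \eqref{eq:rip} and \eqref{eq:marginal}. The last assertion follows from Theorem~\ref{theorem:convergence}.
\end{proof}

\subsection{Recovery guarantees: lower bound}

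There are two obstructions to recovery. The first is a tensor version of the block construction in \cite{CandesTao2010}, and the second is a dimension count.

\begin{proof}[Proof of Theorem~\ref{theorem:lower}]
The tensor \eqref{eq:example} has cores $G_1(i) = e_\alpha^T$ and $G_d(i) = e_\alpha$ for $i \in J_\alpha$, both zero for the remaining $i$, and $G_k(i) = \one\{ i \leq q \} I_r$ for $1 < k < d$. The space $L_k(\bm{A})$ is spanned by the indicators of the $r$ disjoint sets $J_\alpha \times [q]^{k-1}$, and $R_{k+1}(\bm{A})$ has a symmetric description. Hence $\bm{A} \in \Mr$ and
\begin{equation*}
    a_k^2 = \frac{n}{s} \Big( \frac{n}{q} \Big)^{k-1}, \qquad b_{k+1}^2 = \frac{n}{s} \Big( \frac{n}{q} \Big)^{d-k-1}, \qquad k \in [d-1].
\end{equation*}
This gives $\mu_I(\bm{A})$. The terms of \eqref{eq:K} with $1 < k < d$ equal the value of $K$ in \eqref{eq:example_values}, and the other two are $s/q \leq 1$ times this value. The normalized cores are $G_1 / \sqrt{s}$, $G_k / \sqrt{q}$ and $G_d / \sqrt{s}$, which gives $\mu_C(\bm{A})$.

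It suffices to find, with probability greater than $\delta$, a smooth curve through $\bm{A}$ that has nonzero velocity, consists of tensors of TT rank at most $\bm{r}$, and is constant on $\Omega$. Near $\bm{A}$ such a curve lies in $\Mr$, and its velocity is a nonzero tangent vector annihilated by $\RO$. The assumption on $N = |\Omega|$ implies that $N \leq \frac{K}{4} \log(rn/\delta)$ or $N \leq dK / 12$.

In the first case, consider the $M = r^2 n$ disjoint cells
\begin{equation*}
    J_\alpha \times \{ i \} \times [q]^{d-3} \times J_\beta, \qquad \alpha, \beta \in [r], \quad i \in [n].
\end{equation*}
Adding $t e_\alpha e_\beta^T$ to $G_2(i)$ adds $t$ to the entries in one cell and changes nothing else. An unsampled cell therefore gives the required curve. Each cell has probability $1/K \leq 1/2$, so it is unsampled with probability $\pi = (1 - 1/K)^N \geq e^{-2N/K} \geq \sqrt{\delta / M}$. In particular, $M \pi \geq \sqrt{M \delta} \geq 2 \delta$. Two given cells are both unsampled with probability $(1 - 2/K)^N \leq \pi^2$. By the second moment inequality, some cell is unsampled with probability at least
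\begin{equation*}
    \frac{M \pi}{1 + M \pi} \geq \frac{2 \delta}{1 + 2 \delta} > \delta .
\end{equation*}

In the second case, consider the box $\mathcal{B} = J_1 \times [q]^{d-2} \times J_1$, which has probability $q/K$. The functions $h = h_2(i_2) + \ldots + h_{d-1}(i_{d-1})$ on $\mathcal{B}$ form a space of dimension $(d-2)(q-1) + 1 \geq dq/6$. The expected number of samples in $\mathcal{B}$ is at most $dq/12$. With probability at least $1/2$ there are fewer than $dq/6$ of them, and then some nonzero $h$ vanishes at all of them. Multiply the $(1,1)$ entry of $G_k(i)$ by $e^{t h_k(i)}$ for $1 < k < d$ and $i \leq q$. The resulting tensor equals $e^{th}$ on $\mathcal{B}$ and $\bm{A}$ elsewhere, which gives the required curve.
\end{proof}

\section{Discussion}\label{section:discussion}

The two terms in $K (d + \log(rn/\delta))$ have different causes. The term $dK$ provides enough equations for all the cores together. The term $K \log(rn/\delta)$ ensures that no part of a single core is missed. A bound on the largest entry of a tangent vector cannot separate these effects, because it allows a tangent vector to be concentrated on a fraction $1/(dK)$ of the entries. Lemma~\ref{lemma:tail} shows that most of the norm is always spread over a fraction of order at least $1/K$.

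Budzinskiy and Zamarashkin \cite[Section 5]{BZ} raised the question of whether the exponential factor $\mu_1^{d-1}$ can be avoided, possibly by weakening the RIP. Theorem~\ref{theorem:lower} shows that it cannot be avoided under a bound on the core coherence alone, since with fewer entries the solution need not be locally unique. This worst-case statement does not settle the behavior for the random Gaussian cores used in their experiments.

Several limitations remain. We do not construct a starting point, and we do not know whether the radius \eqref{eq:radius} has the best dependence on $d$ and $K$. The lower bound matches \eqref{eq:samples} for fixed $\varepsilon$ and does not address the factor $\varepsilon^{-2}$. Finally, the absolute constant $C$ produced by our proof is far too large to predict the location of a numerical phase transition.

\appendix

\section{Other approaches to matrix and tensor completion}\label{section:related}

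For matrices, global recovery is now understood at or near the sample size of the RIP; see \cite{Hariri2026} for nuclear norm minimization and \cite{CaiLuYou2026} for Riemannian methods. For tensors, the standard spectral and sum-of-squares methods use on the order of $n^{d/2}$ entries, and there is conditional evidence for such a computational barrier \cite{BarakMoitra2016}. The guarantees with initialization for the trimmed RGD \cite{CaiLiXia2022} and its preconditioned version \cite{BianEtAl2025} belong to this regime. They solve a harder problem than ours with a much larger sample.

Another line of work replaces incoherence by genericity and asks when the completions are finite in number or unique. Ashraphijuo and Wang \cite{AshraphijuoWang2017} study this question for the TT format. Hamaguchi and Tanigawa \cite{HamaguchiTanigawa2024} show that $(1 + o(1)) n \log n$ random entries determine a generic tensor of fixed order and fixed CP rank. These results do not control the conditioning of the problem or the rate of an algorithm.

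\section{Tensor train completion with auxiliary subspace information}\label{section:side}

We follow the formulation of \cite[Appendix B]{BZ}, in which the subspaces are known exactly. A model with an approximately known subspace in one mode of a third-order Tucker tensor is analyzed in \cite{LiNg2026}.

\subsection{Riemannian gradient descent}

Let $\mathcal{Q} = Q_1 \otimes \ldots \otimes Q_d$ act on tensors of size $m_1 \times \ldots \times m_d$. It is an isometry that preserves the nonzero singular values of all unfoldings. Thus $\bm{A} = \mathcal{Q} \bm{B}$ for a small tensor $\bm{B}$ of TT rank $\bm{r}$. The RGD runs on the small tensors:
\begin{equation}\label{eq:rgd_side}
\begin{gathered}
    \bm{W}_{t+1} = \ttsvd( \bm{W}_t - \alpha_t \bm{Y}_t ), \\
    \bm{Y}_t = \PP_{\bm{W}_t} \mathcal{Q}^* \RO \mathcal{Q} ( \bm{W}_t - \bm{B} ), \qquad \alpha_t = \frac{\| \bm{Y}_t \|_F^2}{\langle \RO \mathcal{Q} \bm{Y}_t, \mathcal{Q} \bm{Y}_t \rangle_F}.
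\end{gathered}
\end{equation}

\subsection{Recovery guarantees}

\begin{theorem}\label{theorem:side}
Let $0 < \varepsilon \leq 1/4$ and $0 < \delta < 1$, and let $\Omega$ be a random sample with $|\Omega| \geq C \varepsilon^{-2} K_Q (d + \log(rm/\delta))$. With probability at least $1 - \delta$, the iterates \eqref{eq:rgd_side} satisfy
\begin{equation*}
    \| \mathcal{Q} \bm{W}_t - \bm{A} \|_F \leq (3 \varepsilon)^t \, \| \mathcal{Q} \bm{W}_0 - \bm{A} \|_F, \qquad t \geq 0,
\end{equation*}
for every $\bm{W}_0$ of TT rank $\bm{r}$ with $\| \mathcal{Q} \bm{W}_0 - \bm{A} \|_F \leq \varepsilon \sigma / (5000 d \sqrt{K_Q})$.
\end{theorem}
\begin{proof}
Let $F_k$ now be the span of $Q_k$, and let $\nu_k = \mu(Q_k) m_k$. Then \eqref{eq:nikolskii} holds by the definition of coherence, and $\max_k a_{k-1}^2 \nu_k b_{k+1}^2 = K_Q$. Every tensor $\bm{X} = \mathcal{Q} \bm{W}$ belongs to $F_1 \otimes \ldots \otimes F_d$ and so satisfies \eqref{eq:nested} with these spaces.

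The operator $\mathcal{Q}$ maps the tangent space at $\bm{W}$ onto the space $T(\bm{X}, \bm{X})$ defined by \eqref{eq:mixed} with the new $F_k$, and $\mathcal{Q} \PP_{\bm{W}} \mathcal{Q}^*$ is the orthogonal projection onto it. With this meaning of $\PP_{\bm{X}}$, the direction $\mathcal{Q} \bm{Y}_t$ and the step size in \eqref{eq:rgd_side} are given by the formulas in \eqref{eq:rgd}. The estimates \eqref{eq:ttsvd} and \eqref{eq:curvature} hold for the small tensors and are carried over by the isometry $\mathcal{Q}$.

The proofs of Lemma~\ref{lemma:tail} and of Theorems~\ref{theorem:convergence} and \ref{theorem:main} use only these properties of $F_k$, together with the bound on the dimension $D$, which is now $d r^2 m$. They therefore apply with $K_Q$ and $m$ in place of $K$ and $n$.
\end{proof}

\end{document}
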